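# Mind the Gaps: A Constant-Factor Schedulability Test for Any Global Fixed-Priority Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sporadic real-time tasks on $M$ identical processors are often scheduled by global preemptive fixed priorities. Sufficient schedulability tests exist for every priority order, but their known speedup guarantees concern particular orders, such as deadline-monotonic. We ask how close an efficient test can come to the exact test *for the same given order*. For arbitrary-deadline task sets, we give a polynomial-time sufficient test that accepts every task set that is schedulable under the given order at speed $1/4096$. The constant is large, but it depends neither on $M$ nor on the order. In contrast, tests that compare the summed higher-priority workload with the capacity of a window cannot have a factor below $M$, and this lower bound is tight. The new test counts the processor time that remains free because tasks on different time scales cannot avoid overlapping.

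## 1 Introduction

A sporadic task $\tau_i$ releases jobs at least $T_i$ time units apart. Each job needs at most $C_i$ units of execution and is due $D_i$ time units after its release. Deadlines are *implicit* if $D_i=T_i$ and *constrained* if $D_i\le T_i$. With *arbitrary* deadlines, no relation is assumed.

We consider global preemptive fixed-priority scheduling on $M$ identical processors, where the $M$ highest-priority tasks with pending work run and jobs migrate freely. A *sufficient schedulability test* accepts a task set only if no legal release sequence causes a deadline miss.

Such tests are usually rated by their speedup factor against an optimal scheduler. This mixes the loss caused by the priority order with the loss caused by the test. If the order is part of the input, the first loss is unbounded, and the measure says nothing about the test. We therefore ask:

> Is there an efficient test such that, whenever it rejects a task set under a given priority order, that same order really misses a deadline on processors that are slower by a constant factor?

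### 1.1 Related Work

On one processor the answer is known. Lehoczky [11] gave an exact test, and exact testing is NP-hard [6]. The response-time bound of Bini et al. [4] is within a speed factor 2 of the exact one, and the scheme of Fisher and Baruah [7] is within $1+\varepsilon$.

On multiprocessors, exact tests explore large state spaces [1, 8]. The usual efficient tests bound and add up the workloads of the higher-priority tasks, e.g., [3, 9]. Sun and Di Natale [16] demonstrated the pessimism of such analyses by comparison with partitioned scheduling. De Oliveira et al. [13] search for bad release sequences by simulation.

The closest work is by Chen, von der Brüggen, and Ueter [5]. Their *push-forward* tests handle arbitrary deadlines and any given order. For the deadline-monotonic (DM) order, they prove a speedup factor of $3-1/M$ against an optimal scheduler, which answers our question for DM. They give no guarantee for the other orders that their tests cover. We know of no earlier guarantee for $M\ge2$ that holds for all orders.

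We borrow several techniques:

- The window extension in Section 3.2 is a variant of the arguments in [2, 5, 15].
- The nested cells in Section 3.3 adapt the local-lemma argument of Peres and Schlag [14] for lacunary sequences. We combine it with the one-sided Hardy–Littlewood maximal inequality.
- Section 5.1 uses McNaughton's wrap-around rule [12], and rounds periods to powers of two as in point patrolling [10].

Everything needed from these techniques is proved below.

### 1.2 Our Contribution

We call the slowdown in the question above the *fixed-order factor* of a test. Table 1 summarizes the results.

- We give a new kind of sufficient test, which groups tasks into bands of time scales (Section 3), and a polynomial-time algorithm that chooses the bands (Section 4).
- We prove that this algorithm has fixed-order factor at most $4096$, for every $M$, every order, and arbitrary deadlines (Theorem 5.6).
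- We show that the best factor of a *workload-based* test (Definition 2.3) is exactly $M$. This class contains all tests proposed in [5].

| Test | Orders | Fixed-order factor |
|---|---|---|
| Theorem 4.7 of [5] (polynomial time) | DM | $\le 3-1/M$ [5] |
| Theorems 4.4–4.7 of [5] | all | unbounded (Section 5.3) |
| Any workload-based test | all | $\ge M$ (Theorem 5.8) |
| Theorem 2.4 (workload-based) | all | $M$ |
| Corollary 5.7 (polynomial time) | all | $\le\min\{2M,4096\}$ |

*Table 1: Fixed-order factors for global fixed-priority scheduling.*

The constant is not optimized, and it improves on $M$ only for very large platforms. The results are theoretical, and we report no experiments.

## 2 System Model, Definitions, and Assumptions

There are $M\ge2$ processors, and $\tau_i$ has higher priority than $\tau_{i'}$ if $i<i'$. Task parameters are positive rationals with $C_i\le\min\{D_i,T_i\}$. Time is continuous, and every release sequence has a first release. The jobs of one task run sequentially in release order, and late jobs are not aborted.

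A task is *active* at time $t$ if one of its jobs released at or before $t$ is unfinished. An active task runs exactly when fewer than $M$ higher-priority tasks are active.

### 2.1 Resource Augmentation for a Fixed Order

At speed $1/s$, all execution times are multiplied by $s$. A task is *schedulable* at a given speed if its jobs meet their deadlines in every legal release sequence under the given order. The default speed is 1.

**Definition 2.1.** A sufficient test has *fixed-order factor* $s\ge1$ if it accepts every task set whose tasks are all schedulable at speed $1/s$ under the given order.

We prove our upper bounds in a stronger, per-task form. If $\tau_k$ is accepted, it is schedulable at speed 1. If it is schedulable at speed $1/s$, it is accepted. Neither statement assumes that the other tasks meet their deadlines. A task set is tested by testing every task.

### 2.2 Definitions and Necessary Condition

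Fix the task $\tau_k$ under analysis and let $L=D_k$. A *scale* is a number $2^zL$ with $z\in\mathbb Z$. We use the following notation:

- $A_i=\lceil L/T_i\rceil C_i$ bounds the work that $\tau_i$ releases in a half-open window of length $L$.
- $p_i$ is the largest scale that is at most $\min\{T_i,L\}$.
- $c_i$ is the largest scale that is at most $C_i/4$. Thus $4c_i\le C_i<8c_i$.
- $w_i=32\,C_i/p_i$ is the *weight* of $\tau_i$.

For a set $X$ of tasks, $A(X)$ and $w(X)$ are the corresponding sums. For a set $E$ of times, $|E|$ is its measure.

**Lemma 2.2.** If $\tau_k$ is schedulable at speed $1/s$, then for every integer $\ell\ge1$ there are a time $t\in(0,(\ell-1)T_k+D_k]$ and a set $B$ of at most $M-1$ higher-priority tasks such that
$$\ell C_k+\sum_{i<k,\ \tau_i\notin B}\lceil t/T_i\rceil C_i\le \frac Ms\,t. \tag{1}$$

*Proof.* Release all tasks periodically from time 0 with full execution times. Let $t$ be the finishing time of the $\ell$-th job of $\tau_k$. Just before $t$, task $\tau_k$ runs, so the set $B$ of active higher-priority tasks has at most $M-1$ members. The other higher-priority tasks have completed all jobs released before $t$. The processors supply at most $Mt$ units of time in $[0,t)$. ∎

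### 2.3 Analysis Based on Workload Functions

As in [5], let $work_i(t)=\lfloor t/T_i\rfloor C_i+\min\{C_i,\ t-\lfloor t/T_i\rfloor T_i\}$.

**Definition 2.3.** A test is *workload-based* if it accepts a task $\tau_k$ with $D_k\le T_k$ only when $\sum_{i<k}work_i(t)<Mt$ for some $t\in(0,D_k]$.

The strongest test of [5], Theorem 3.10 there, is workload-based. Its condition for $\ell=1$ and $\Delta=D_k$ implies $C_k+\sum_{i<k}work_i(D_k)\le MD_k$. The other tests proposed in [5] are dominated by it, so they are workload-based too.

Capping the interference, as in [3, 9], stays within the class. For a cap $0<\beta\le t$, we have $\min\{work_i(t),\beta\}\ge work_i(t)\,\beta/t$. Hence $\sum_{i<k}\min\{work_i(t),\beta\}<M\beta$ implies the inequality in Definition 2.3.

**Theorem 2.4.** Task $\tau_k$ is schedulable if the conclusion of Lemma 2.2 holds with $s=M$. This condition is workload-based and has fixed-order factor $M$.

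The proof is in the Appendix. We make no running-time claim for this condition.

## 3 Schedulability Test by Separating Time Scales

Suppose that $M-1$ long jobs lie just above $\tau_k$ in the order. Then $\tau_k$ is blocked whenever any further higher-priority task is active. Adding up workloads assumes that these further tasks can take turns without overlapping. If their periods are far apart, they cannot, and a small part of the time remains free.

On the other hand, a task with very short jobs and a long period can be aimed at exactly these gaps. The test in this section accounts for both effects.

### 3.1 Bands

**Definition 3.1.** A *band structure* consists of

- an index $j$ with $0\le j<k$;
- a set $H\subseteq\{\tau_1,\dots,\tau_j\}$ of tasks with $C_i\le p_i/4$; and
- a partition of the scales from $\min_{\tau_i\in H}c_i$ to $L$ into $n$ *bands* of consecutive scales, numbered upward. If $H=\emptyset$, then $n=0$.

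For $a\le b$, let $H_{a,b}$ be the set of tasks of $H$ with $c_i$ in band $a$ and $p_i$ in band $b$. The *inner weight* of band $b$ is $w(H_{b,b})$. Let
$$\kappa_b=\lfloor w(H_{b,b})\rfloor,\qquad K=\sum_{b=1}^n\kappa_b,\qquad W=w(H),\qquad r=M-(j-|H|).$$
The structure is *admissible* if
$$w(H_{a,b})\le 32^{\,1-(b-a)}\quad\text{for all }a<b, \tag{2}$$
$$r\ge 5K+3n+W/8. \tag{3}$$

Condition (2) limits the tasks that span several bands. In (3), $r$ is a number of processors that are always available to $H$.

For the rest of this section, fix an admissible structure and a schedule at speed 1.

### 3.2 Analysis Window Extension

In this subsection, $H\ne\emptyset$, so $r\ge3$. Let $Z$ be the set of times at which at least $r$ tasks of $H$ run. Outside $Z$, every active task of $H$ runs, since at most $M-r$ of the tasks above it are not in $H$.

**Definition 3.2.** A time $x$ is *calm* if $|Z\cap[x-y,x]|\le y/2$ for all $y>0$. The *shadow* of a job of $\tau_i\in H$ released at time $u$ is the interval $[u,u+2C_i)$. Let $S(t)$ be the number of shadows that contain $t$.

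The shadows of one task are disjoint, because $2C_i\le T_i$.

**Lemma 3.3.** If $\tau_i\in H$ is active at a calm time $x$, then $x$ lies in a shadow of $\tau_i$. Moreover, the pending work of $\tau_i$ is at most half the length of the part of that shadow after $x$.

*Proof.* Let $u$ be the start of the maximal interval of activity of $\tau_i$ that contains $x$. Suppose that $g$ jobs of $\tau_i$ are released in $[u,x]$, the last one at $u'$. Then $u'-u\ge2(g-1)C_i$. Since $x$ is calm, $\tau_i$ runs for at least $(x-u)/2$ time units in $[u,x]$. Its pending work is therefore at most
$$gC_i-(x-u)/2\le(u'+2C_i-x)/2.$$
The pending work is positive, so $x<u'+2C_i$. ∎

**Lemma 3.4.** If $\int_{x-y}^{x}S(t)\,dt+2y\,S(x)\le ry$ for all $y>0$, then $x$ is calm.

*Proof.* Suppose that $x$ is not calm. The function $t\mapsto|Z\cap[t,x]|-(x-t)/2$ is continuous for $t\le x$ and tends to $-\infty$ as $t\to-\infty$. It therefore attains a positive maximum at some $t_0<x$. By maximality, $t_0$ is calm. With $y=x-t_0$, the tasks of $H$ execute more than $ry/2$ work in $[t_0,x]$.

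Consider a task of $H$ with no shadow containing $x$. In $[t_0,x]$, it executes at most its pending work at $t_0$ plus the work it releases in $(t_0,x]$. All the corresponding shadows end by $x$. By Lemma 3.3, this work is at most half the length of its shadows within $[t_0,x]$.

Each of the other $S(x)$ tasks executes at most $y$. The total is thus at most $\frac12\int_{t_0}^xS(t)\,dt+yS(x)\le ry/2$, a contradiction. ∎

### 3.3 Analysis Based on Free Time

**Lemma 3.5.** Every half-open window of length $L$ contains a set of measure at least $2^{-n}L$ on which at most $K$ tasks of $H$ are active.

*Proof.* The claim is trivial for $H=\emptyset$. Otherwise, shift time so that the window is $[0,L)$. Let $t_b$ be the smallest scale of band $b$, and let $t_{n+1}=L$. A *$b$-cell* is an interval $[zt_b,(z+1)t_b)$ with $z\in\mathbb Z$. For $\tau_i\in H_{a,b}$, we have $t_a\le C_i/4$, and $p_i$ divides $t_{b+1}$.

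We construct sets $[0,L)=E_{n+1}\supseteq E_n\supseteq\dots\supseteq E_1$ such that $E_a$ is a union of $a$-cells and $|E_a|\ge|E_{a+1}|/2$.

**Construction of $E_a$.** Suppose that $E_{a+1},\dots,E_{n+1}$ are given. Call a job of $\tau_i\in H_{a,b}$ *relevant* if it is released in $[u-p_i,u')$ for some $(b+1)$-cell $[u,u')$ of $E_{b+1}$. Each cell accounts for at most $t_{b+1}/p_i+1\le2t_{b+1}/p_i$ such jobs. So $\tau_i$ has at most $2|E_{b+1}|/p_i$ relevant jobs.

Round their shadows outward to unions of $a$-cells. Each then has length at most $2C_i+2t_a\le\frac52C_i$, so their total length is at most $\frac5{32}w_i|E_{b+1}|$.

Let $f_a$ be the sum of the indicator functions of these rounded shadows, over all $b\ge a$ and all $\tau_i\in H_{a,b}$. Give them the coefficient $1/(\kappa_a+1)$ if $b=a$, and the coefficient 1 otherwise. By induction, $|E_{b+1}|\le2^{b-a}|E_{a+1}|$. Using (2) and $w(H_{a,a})<\kappa_a+1$, we get
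$$\int f_a\le\frac5{32}\Big(1+\sum_{g\ge1}32^{1-g}2^g\Big)|E_{a+1}|=\frac{47}{96}|E_{a+1}|.$$

Call an $a$-cell *bad* if it is the last cell of a run of consecutive $a$-cells on which $f_a$ has average at least 1. There are finitely many bad cells. Take the last bad cell and such a run, then the last bad cell before that run, and so on. These runs are disjoint and cover all bad cells. Hence the bad cells have total length at most $\int f_a$.

Let $E_a$ be $E_{a+1}$ without the bad cells. Then $|E_a|\ge|E_{a+1}|/2$, as required. It remains to show that at most $K$ tasks of $H$ are active at any $x\in E_1$.

**Relevant jobs.** For every $a$ and $y>0$, we have
$$f_a(x)<1\qquad\text{and}\qquad\int_{x-y}^xf_a\le3y. \tag{4}$$
The first inequality holds because the $a$-cell of $x$ is not bad. For the second, suppose that $[x-y,x]$ meets $g$ of the $a$-cells. The values of $f_a$ on them sum to less than $g$. If $g\le3$, each value is below 3. If $g>3$, the integral is below $gt_a\le3(g-2)t_a\le3y$.

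At any time $t$, at most $(\kappa_a+1)f_a(t)$ shadows of relevant jobs of $\bigcup_bH_{a,b}$ contain $t$. At $t=x$, this integer is at most $\kappa_a$ by (4). A job whose shadow contains $x$ is relevant, since $2C_i\le p_i$. Hence $S(x)\le K$. By (4) again, the relevant jobs contribute at most $3(K+n)y$ to $\int_{x-y}^xS$.

**Other jobs.** Consider the jobs of $\tau_i\in H$ that are released by $x$ and are not relevant. The $g$-th most recent one is released before $x-gp_i$. Since $2C_i\le p_i/2$, its shadow ends before $x-gp_i/2$. So at most $2y/p_i$ of these shadows meet $[x-y,x]$, and they contribute at most $4C_iy/p_i=w_iy/8$.

Altogether, (3) gives
$$\int_{x-y}^xS+2yS(x)\le(5K+3n+W/8)\,y\le ry.$$
So $x$ is calm by Lemma 3.4. By Lemma 3.3, at most $S(x)\le K$ tasks of $H$ are active at $x$. ∎

**Theorem 3.6.** Take an admissible band structure, and split the higher-priority tasks outside $H$ into two sets $B$ and $R$. Task $\tau_k$ is schedulable if
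$$|B|+K\le M-1\qquad\text{and}\qquad A_k+A(R)\le2^{-n}L. \tag{5}$$

*Proof.* Let $R'=R\cup\{\tau_k\}$, and suppose that a job of $\tau_k$ released at time $u$ misses its deadline. Let $t_0\le u$ be the latest time at which all jobs of $R'$ released strictly earlier are finished. Then, at every $t\in(t_0,t_0+L]$, some job of $R'$ released before $t$ is unfinished.

Apply Lemma 3.5 to $[t_0,t_0+L)$. On the resulting set, at most $M-1$ tasks of $B\cup H$ are active, so the highest-priority active task of $R'$ runs. Thus $R'$ executes at least $2^{-n}L$ work in the window. It releases at most $A(R')\le2^{-n}L$ work there. So all its jobs released before $t_0+L$ are finished at that time, a contradiction. ∎

## 4 Efficient Schedulability Tests

The simplest use of Theorem 3.6 has no bands.

**Theorem 4.1.** Take $j=0$ and $H=\emptyset$. Let $B$ consist of the $M-1$ higher-priority tasks with the largest $A_i$, or of all of them if there are fewer. Then test (5) has fixed-order factor $2M$.

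*Proof.* Let $\tau_k$ be schedulable at speed $1/(2M)$. Lemma 2.2 with $\ell=\lceil L/T_k\rceil$ gives a time $t<2L$ and a set of at most $M-1$ excluded tasks. For $g=\lceil L/t\rceil$, we have $L\le gt<2L$ and $A_i\le g\lceil t/T_i\rceil C_i$. Multiplying (1) by $g$ shows that $A_k$ plus the $A_i$ of the non-excluded tasks is at most $gt/2<L$. Our choice of $B$ minimizes this sum. ∎

For a factor independent of $M$, we choose the bands as follows. Call a higher-priority task *long* if $w_i\ge1/64$, and *short* otherwise. Among $\tau_1,\dots,\tau_j$, let $h_j$ be the number of long tasks and $W_j$ the weight of the short tasks.

**Algorithm 1.**

1. Let $j\in\{1,\dots,k-1\}$ be the largest index with $h_j+9W_j+3\le M$. If there is none, let $j=0$. Let $H$ be the set of short tasks among the first $j$ tasks, and $Q$ the set of remaining short tasks.
2. If $H=\emptyset$, use no bands. Otherwise, if $j=k-1$, use one band. In all other cases:
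   - (a) Scan the scales upward. Close the current band as soon as its inner weight reaches $7/8$, or when $L$ is reached.
   - (b) While (2) is violated, choose a violating pair $a<b$ with minimum $b-a$, and merge bands $a,\dots,b$ into one.
3. Let $q=M-1-h_{k-1}-K$. If $q<0$, reject.
4. Let $B$ consist of all long tasks and the $\min\{q,|Q|\}$ tasks of $Q$ with the largest $A_i$. Let $R=Q\setminus B$. Accept if and only if $A_k+A(R)\le2^{-n}L$.

**Theorem 4.2.** Algorithm 1 runs in polynomial time and accepts $\tau_k$ only if $\tau_k$ is schedulable.

*Proof.* The number of scales is polynomial in the input length, and every merge reduces the number of bands. This bounds the running time.

At all times, every band except possibly the last has inner weight at least $7/8$. Hence
$$n\le1+8W/7\qquad\text{and}\qquad K\le W. \tag{6}$$
If $H\neq\emptyset$, Step 1 gives $r=M-h_j\ge9W+3$, and (3) follows from (6). If $H=\emptyset$, (3) is trivial. Step 2 ensures (2), and short tasks satisfy $C_i\le p_i/4$. Acceptance implies (5), so Theorem 3.6 applies. ∎

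## 5 Fixed-Order Speedup Bounds

We first prove the upper bound for Algorithm 1, and then the lower bound for workload-based tests. In Sections 5.1 and 5.2, let $s=4096=2^{12}$.

Algorithm 1 gives up $K$ processors to $H$ and relies on only a fraction $2^{-n}$ of the time. When $j<k-1$, we show that one release sequence at speed $1/s$ justifies both losses.

### 5.1 Release Patterns

For a short task, let $e_i=sC_i$ and $P_i=4p_i$. Then
$$e_i/P_i=32w_i<1/2.$$
A *pattern* for a set $X$ of short tasks gives each $\tau_i\in X$ an offset $o_i$, and hence the intervals $[o_i,o_i+e_i)+zP_i$ for $z\in\mathbb Z$. Its *count* $F(t)$ is the number of these intervals that contain $t$. The count has period $4L$, and $\langle\cdot\rangle$ denotes the average over a period.

We say that $X$ is *$(x,y)$-covering* if it has a pattern with $F\ge x$ everywhere and $\langle2^{-F}\rangle\le2^{-y}$. In particular, a pattern with $F\ge x$ shows that $X$ is $(x,x)$-covering.

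**Lemma 5.1.** If disjoint sets are $(x,y)$-covering and $(x',y')$-covering, then their union is $(x+x',y+y')$-covering. Every set $X$ of short tasks is $(0,23\,w(X))$-covering.

*Proof.* Shift the second pattern by a uniformly random amount in $[0,4L)$. The expectation of $\langle2^{-F-F'}\rangle$ is $\langle2^{-F}\rangle\langle2^{-F'}\rangle$, so some shift proves the first claim. For a single task, $\langle2^{-F}\rangle=1-16w_i\le\exp(-16w_i)\le2^{-23w_i}$. The second claim now follows from the first. ∎

**Lemma 5.2.** Let $P$ be a scale, let $e>0$, and let $X$ be a set of short tasks with $P_i\ge P$ and $e_i\le e$. Let $I_1,\dots,I_\nu$ be intervals of the form $[u,u')$ with
$$\sum_{g=1}^\nu(|I_g|+e)/P\le32\,w(X).$$
Then $X$ has a pattern whose count at each time $t$ is at least the number of pairs $(g,z)$ with $t\in I_g+zP$.

*Proof.* Assume $\nu\ge1$. We fill each translate $I_g+zP$ separately, from left to right. Process the tasks by nondecreasing $P_i$. If some translate is not yet full, put the next offset at the end of its filled part. The periods are harmonic, so all shifts of this translate by multiples of $P_i$ are in the same state. Each of them receives one interval of the task.

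This step increases the total filled length of the $\nu$ translates, averaged over $z$, by $e_iP/P_i=32w_iP$. The filled length of $I_g+zP$ always stays below $|I_g|+e$. If all tasks were placed in this way, we would get $32w(X)P<\sum_g(|I_g|+e)$, contrary to the assumption. So all translates become full first. The remaining offsets are arbitrary. ∎

**Lemma 5.3.** Let $t$ be a scale, and let $X$ be a set of short tasks with $c_i<t\le p_i$. Then $X$ has a pattern with count at least $32w(X)-14$ everywhere.

*Proof.* We have $P_i\ge4t$ and $e_i<8sc_i\le4^7t$. For $g=1,\dots,6$, let $X_g$ contain the tasks with $P_i\in\{4^gt,\,2\cdot4^gt\}$. Let $X_7$ contain the rest. Since $e_i<P_i/2$, every task of $X_g$ satisfies $e_i\le4^gt\le P_i$, for all seven groups.

Let $v=32w(X_g)$. If $v\ge2$, apply Lemma 5.2 with $P=e=4^gt$ and one interval of length $(\lfloor v\rfloor-1)P$. This gives a count of at least $v-2$, a bound that is trivial when $v<2$. Add the seven counts. ∎

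The next lemma shows that an exponentially small weight can close all gaps left by tasks on intermediate scales.

**Lemma 5.4.** Let $X$ and $Y$ be disjoint sets of short tasks with $\omega=w(Y)\ge7/8$ and $w(X)\ge2^{-6\omega}$. Suppose that $C_i\le C_{i'}$ and $p_i\ge p_{i'}$ for all $\tau_i\in X$ and $\tau_{i'}\in Y$. Then $X\cup Y$ is $(\lfloor2\omega\rfloor+5,\ 22\omega)$-covering.

*Proof.* Let $x=\lfloor2\omega\rfloor+5$ and $\theta=2^{x-1-23\omega}\le2^{4-21\omega}$. Let $P$ be the largest $P_i$ in $Y$, and $e$ the smallest $e_i$ in $Y$.

Choose the offsets of $Y$ independently and uniformly. Let $F$ be the resulting count, and let $\delta=\max\{0,x-F\}$ be its deficit. For each fixed $t$,
$$\mathbb E\,2^{-F(t)}=\prod_{\tau_i\in Y}(1-16w_i)\le2^{-23\omega}.$$
Since $x-F$ is an integer, $\delta\le2^{x-1-F}$. Hence $\mathbb E\,\delta(t)\le\theta$.

Let $I_1,\dots,I_\nu$ be the components of the sets $\{t\in[0,P):F(t)<g\}$ for $g=1,\dots,x$, listed with multiplicity. Their translates by multiples of $P$ cover each time $t$ exactly $\delta(t)$ times. The number $\nu$ equals $\delta(0)$ plus the sum of the upward jumps of $\delta$ in $(0,P)$. So $\nu-\delta(0)$ is at most the number of pattern intervals that end at a time $t\in[0,P)$ with $F(t)<x$.

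A task $\tau_i\in Y$ has $P/P_i$ interval ends in $[0,P)$. Condition on its offset and apply Markov's inequality to $2^{-F}$. At each of these ends, $F<x$ has probability at most
$$2^{x-1}\prod_{\tau_{i'}\in Y\setminus\{\tau_i\}}(1-16w_{i'})\le\tfrac43\theta,$$
because $1-16w_i>3/4$.

Let $\Gamma=\sum_g(|I_g|+e)/P=\langle\delta\rangle+\nu e/P$. Using $e/P\le1/2$ and $e/P_i\le32w_i$, we obtain
$$\mathbb E\,\Gamma\le\theta\big(1+\tfrac12+\tfrac43\cdot32\omega\big)\le(2+43\omega)\,2^{4-21\omega}.$$
Markov's inequality and $\omega\ge7/8$ now give
$$\Pr\big[\Gamma>2^{5-6\omega}\big]\le(1+22\omega)2^{-15\omega}<\tfrac14,\qquad \Pr\big[\langle2^{-F}\rangle>2^{-22\omega}\big]\le2^{-\omega}<\tfrac34 .$$
Fix offsets for which neither event occurs. Then $\Gamma\le32w(X)$, so Lemma 5.2 gives a pattern for $X$ with count at least $\delta$. Together, the two patterns have the required properties. ∎

**Lemma 5.5.** Suppose that $j<k-1$. Throughout Step 2 of Algorithm 1, if band $b$ has inner weight $m$, then $H_{b,b}$ is $(\lfloor m\rfloor,11m)$-covering. At the end, $H$ is $(K,11W)$-covering.

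*Proof.* **Initial bands.** If $m<1$, use Lemma 5.1. Otherwise, let $X$ be the set of tasks of $H_{b,b}$ whose $p_i$ is the top scale of the band. By Step 2(a), $w(X)>m-7/8\ge m/8$.

The tasks of $X$ have the same $P_i$. Placing their intervals end to end gives a count of at least
$$\lfloor32w(X)\rfloor\ge24w(X)\ge m.$$
Add the other tasks of $H_{b,b}$ by Lemma 5.1.

**Merges.** Suppose that bands $a,\dots,b$ are merged. The tasks counted in the new inner weight are

- $H_{a,a}$ and $H_{b,b}$, of weights $m_a$ and $m_b$;
- $X=H_{a,b}$, of weight $d>32^{1-(b-a)}$;
- the union $Y$ of all $H_{a',b'}$ with $a<a'\le b'<b$, of weight $\omega\ge\frac78(b-a-1)$; and
- the sets $H_{a,b'}$ and $H_{b',b}$ with $a<b'<b$.

Since $b-a$ is minimal, the sets in the last item satisfy (2). Their total weight is at most $2\sum_{g\ge1}32^{1-g}<3$. So the new inner weight $m$ satisfies
$$\lfloor m\rfloor\le\lfloor m_a\rfloor+\lfloor m_b\rfloor+\lfloor\omega+d\rfloor+5.$$
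By induction and Lemma 5.1, it suffices to show that $X\cup Y$ is $(\lfloor\omega+d\rfloor+5,\ 11(\omega+d))$-covering.

- **Case 1: $d\ge\omega$.** Here $d\ge7/8$, because $d>1$ if $b=a+1$, and $\omega\ge7/8$ otherwise. Apply Lemma 5.3 to $X$ with the smallest scale of band $b$. The count is at least $32d-14\ge16d\ge\omega+d+5$. By Lemma 5.1, $X\cup Y$ is $(16d,\ 16d+23\omega)$-covering, which suffices.
- **Case 2: $d<\omega$.** Here $b\ge a+2$, so $\omega\ge7/8$ and $d>2^{-5(b-a-1)}\ge2^{-6\omega}$. For $\tau_i\in X$ and $\tau_{i'}\in Y$, we have $p_i>p_{i'}$ and $C_i<8c_i\le4c_{i'}\le C_{i'}$. Lemma 5.4 applies, and it suffices because $\omega+d<2\omega$.

Finally, combine all sets $H_{b,b}$ and the remaining tasks of $H$ by Lemma 5.1. ∎

### 5.2 Upper Bound

**Theorem 5.6.** For every $M$, every priority order, and arbitrary deadlines, Algorithm 1 accepts $\tau_k$ if $\tau_k$ is schedulable at speed $1/4096$.

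*Proof.* Let $\tau_k$ be schedulable at speed $1/s$.

**Case 1: $j=k-1$.** Then $Q=\emptyset$ and $n\le1$. Step 1 and $K\le W$ give $q\ge0$. When $\tau_k$ is released periodically from time 0, its jobs released in $[0,L)$ run sequentially and finish by $2L$. Hence $sA_k\le2L$, and the algorithm accepts.

**Case 2: $j<k-1$.** Index $j+1$ fails the condition of Step 1, and one task adds at most 1 to $h_j+9W_j$. Thus $r<9W+4$. With (6), this gives
$$r+n<11W+5. \tag{7}$$

Take the pattern for $H$ from Lemma 5.5, with count $F$. Release jobs with full execution times as follows.

- **Tasks of $H$.** Release a job at the start of every pattern interval that meets $[0,2L)$. This is legal. If $T_i<L$, then $P_i>T_i$. If $T_i\ge L$, then $P_i=4L$ and $e_i<2L$, so at most one interval of $\tau_i$ meets $[0,2L)$. No job can finish before its interval ends. Hence at least $F(t)\ge K$ tasks of $H$ are active at each $t\in[0,2L)$.
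- **Long tasks.** Release them periodically from time 0. They satisfy $sC_i\ge2p_i\ge\min\{T_i,2L\}$, so they are active throughout $[0,2L)$.
- **Tasks of $Q$ and $\tau_k$.** Release the tasks of $Q$ periodically from time 0, and $\tau_k$ periodically from time $L/2$.

Task $\tau_k$ runs at some time in $[L/2,2L)$. At that time, at most $M-1-h_{k-1}-K=q$ tasks of $Q$ are active. In particular, $q\ge0$. The other tasks of $Q$ have finished all jobs released in $[0,L/2]$. In addition, the jobs of $\tau_k$ released in $[L/2,L]$ finish by $2L$.

For each of these tasks $\tau_i$, including $\tau_k$, the jobs in question need processor time
$$\big(\lfloor L/(2T_i)\rfloor+1\big)\,sC_i\ge sA_i/2.$$
The set $R$ omits the $\min\{q,|Q|\}$ tasks of $Q$ with the largest $A_i$. Therefore $Q\cup\{\tau_k\}$ uses at least $\frac s2(A_k+A(R))$ processor time in $[0,2L)$.

At each $t\in[0,2L)$, at least $M-r+F(t)$ of the first $j$ tasks are active. This leaves at most $\max\{0,r-F(t)\}\le2^{r-1-F(t)}$ processors to the later tasks. Consequently,
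$$\frac s2\big(A_k+A(R)\big)\le4L\cdot2^{r-1}\langle2^{-F}\rangle\le2^{r+1-11W}L.$$
By (7), $A_k+A(R)\le2^{r-10-11W}L\le2^{-n}L$. So the algorithm accepts. ∎

**Corollary 5.7.** For global preemptive fixed-priority scheduling of arbitrary-deadline sporadic tasks under any given order, there is a polynomial-time sufficient test with fixed-order factor $\min\{2M,4096\}$.

*Proof.* Accept a task if Algorithm 1 or the test of Theorem 4.1 accepts it. ∎

### 5.3 Lower Bound for Workload-Based Tests

**Theorem 5.8.** No workload-based test has a fixed-order factor below $M$, even for implicit deadlines and regardless of its running time.

*Proof.* Let $1\le s<M$ and $\varepsilon=1-s/M$. Choose an integer $G\ge2/\varepsilon$, and let $\Lambda=2MG^M$. Consider the following $2M$ tasks:

- $C_i=G^i$ and $D_i=T_i=MG^i$, for $i=1,\dots,M$;
- $C_i=\Lambda$ and $D_i=T_i=\Lambda^2$, for $i=M+1,\dots,2M-1$;
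- $C_{2M}=1$ and $D_{2M}=T_{2M}=\Lambda$.

For $0<t\le\Lambda$, each task of the first group has $work_i(t)\ge t/M$, and each task of the second has $work_i(t)=t$. The sum is at least $Mt$, so every workload-based test rejects $\tau_{2M}$.

Now consider any release sequence at speed $1/s$. A task $\tau_i$ with $i\le M$ is never blocked. After a release at time $u$, it is therefore inactive throughout $[u+(1-\varepsilon)T_i,\ u+T_i)$.

Hence every interval of length $2T_i$ contains a subinterval of length $\varepsilon T_i$ in which $\tau_i$ is inactive. Indeed, either the first $\varepsilon T_i$ time units qualify, or some job is active in them and the gap after that job qualifies.

Since $\varepsilon T_i\ge2T_{i-1}$ for $2\le i\le M$, we can apply this for $i=M,\dots,1$ in turn. So every interval of length $\Lambda$ contains $\varepsilon T_1\ge2M$ time units in which the whole first group is inactive. During that time, every active task among the other $M$ tasks runs.

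A job of $\tau_{2M}$ needs at most $s<2M$ time units. A job of the second group needs at most $s\Lambda<2M\Lambda$ and has $\Lambda$ such intervals before its deadline. Thus all tasks are schedulable at speed $1/s$. ∎

Together with Theorem 2.4, this shows that $M$ is the best factor in the class.

The linearized tests of [5], Theorems 4.4–4.7 there, have no finite fixed-order factor. To see this, take two implicit-deadline tasks with $T_1=2sC_1$, $C_2=1$, and $T_2=s$, for any integer $s\ge1$. At speed $1/s$, each has its own processor and meets its deadlines. But these tests require $(C_1-C_1^2/T_1)/D_2\le M$, which fails for large $C_1$.

## 6 Conclusion

Schedulability of arbitrary-deadline sporadic tasks under any given global fixed-priority order can be approximated in polynomial time within a constant speed factor. Workload-based tests lose a factor of at least $M$, because they ignore overlaps that no release sequence can avoid. Our constant of 4096 is far from practical. We leave open how small it can be made, and whether $1+\varepsilon$ is achievable as it is on one processor.

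## References

1. T. P. Baker and M. Cirinei. Brute-force determination of multiprocessor schedulability for sets of sporadic hard-deadline tasks. *OPODIS*, 2007.
2. S. K. Baruah and N. Fisher. Global deadline-monotonic scheduling of arbitrary-deadline sporadic task systems. *OPODIS*, 2007.
3. M. Bertogna, M. Cirinei, and G. Lipari. Schedulability analysis of global scheduling algorithms on multiprocessor platforms. *IEEE Trans. Parallel Distrib. Syst.*, 20(4), 2009.
4. E. Bini, T. H. C. Nguyen, P. Richard, and S. K. Baruah. A response-time bound in fixed-priority scheduling with arbitrary deadlines. *IEEE Trans. Computers*, 58(2), 2009.
5. J.-J. Chen, G. von der Brüggen, and N. Ueter. Push forward: Global fixed-priority scheduling of arbitrary-deadline sporadic task systems. *ECRTS*, 2018. arXiv:1802.10376.
6. P. Ekberg and W. Yi. Fixed-priority schedulability of sporadic tasks on uniprocessors is NP-hard. *RTSS*, 2017.
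7. N. Fisher and S. K. Baruah. A fully polynomial-time approximation scheme for feasibility analysis in static-priority systems with arbitrary relative deadlines. *ECRTS*, 2005.
8. G. Geeraerts, J. Goossens, and M. Lindström. Multiprocessor schedulability of arbitrary-deadline sporadic tasks: complexity and antichain algorithm. *Real-Time Systems*, 49(2), 2013.
9. N. Guan, M. Stigge, W. Yi, and G. Yu. New response time bounds for fixed priority multiprocessor scheduling. *RTSS*, 2009.
10. A. Kawamura and M. Soejima. Simple strategies versus optimal schedules in multi-agent patrolling. *Theoretical Computer Science*, 839, 2020.
11. J. P. Lehoczky. Fixed priority scheduling of periodic task sets with arbitrary deadlines. *RTSS*, 1990.
12. R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1), 1959.
13. R. S. de Oliveira, A. Carminati, and R. A. Starke. A necessary test for fixed-priority real-time multiprocessor systems based on lazy-adversary simulation. SciTePress, 2014.
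14. Y. Peres and W. Schlag. Two Erdős problems on lacunary sequences: chromatic number and Diophantine approximation. *Bull. London Math. Soc.*, 42(2), 2010.
15. C. A. Phillips, C. Stein, E. Torng, and J. Wein. Optimal time-critical scheduling via resource augmentation. *Algorithmica*, 32(2), 2002.
16. Y. Sun and M. Di Natale. Assessing the pessimism of current multicore global fixed-priority schedulability analysis. *ACM SAC*, 2018.

## Appendix: Proof of Theorem 2.4

Fix $\ell$, and let $t$ and $B$ satisfy (1) with $s=M$. Let $R$ be the set of higher-priority tasks outside $B$. Since $|B|\le M-1$, some task of $R$ runs whenever some task of $R$ is active.

Consider any window $[u,u+t)$. Let $t_0\le u$ be the latest time at which all jobs of $R$ released strictly earlier are finished. By (1), $R$ executes at most $t-\ell C_k$ work in $[t_0,t_0+t)$. So for at least $\ell C_k$ time units of this interval, no task of $R$ is active. Some task of $R$ is active throughout $(t_0,u)$, so these time units lie in $[u,u+t)$. During them, $\tau_k$ runs if it is active.

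Suppose that a job of $\tau_k$ misses its deadline, and that it is the $\ell$-th job in an interval of continuous activity of $\tau_k$ starting at $u$. Its deadline is at least $u+(\ell-1)T_k+D_k\ge u+t$. By then, $\tau_k$ has run for at least $\ell C_k$ time units, a contradiction. The condition is therefore sufficient.

Lemma 2.2 gives the factor $M$. Finally, the condition for $\ell=1$ gives a time $t\le D_k$ with
$$\sum_{i<k}work_i(t)\le(M-1)t+(t-C_k)<Mt,$$
so the condition is workload-based. ∎
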